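# Limits of Closed-Loop Differential Privacy in LQ Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In differentially private LQ control, agents send noisy states to a cloud and apply the inputs it returns. The noise thus drives the trajectory that it is meant to hide, and the law of the messages given the realized trajectory differs from the law of the mechanism. We ask how private this conditional law can be, over all adjacent trajectories and all horizons, for a controllable agent with nondegenerate Gaussian noise and initial state. Allowing every causal nonlinear mechanism and controller, we prove that finite cost is compatible with arbitrarily strong privacy if and only if the agent's spectral radius is at most one. For a scalar agent with pole $a>1$, the infimal Gaussian privacy parameter $\mu$ scales as $(a-1)^{3/4}$ when $a\downarrow1$, with the constant determined to within 3%. It scales as $a$ when $a\to\infty$, with the exact constant. For a scalar integrator, the optimal cost has order $\mu^{-4/3}$ as $\mu\to0$, whereas the usual accounting gives $\mu^{-1}$.

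## I. Introduction

Agents that delegate control to a cloud must report on their states, and those states may be sensitive. Yazdani, Jones, Leahy, and Hale [1] address this with the trajectory-level differential privacy of [2]. Each agent adds Gaussian noise to its outputs, and the cloud runs an LQG controller on the result. When full states are reported, this gives finite cost at every privacy level, however unstable the agents are. Related designs appear in [3]–[5].

Differential privacy is valued partly because it limits inference. If two trajectories induce similar message distributions, then the messages barely change an observer's odds between them. This reasoning identifies two objects: the law of the mechanism run on a fixed trajectory, and the conditional law of the messages given that this trajectory occurred. When the data are generated first and privatized afterwards, the two agree for every prior [6, Prop. 1].

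In a control loop they need not agree, because each message changes the later states. It is argued in [1] that feedback is harmless, since inputs are computed by post-processing. That is correct for the first law, but the observer's odds are governed by the second. We therefore ask: *how indistinguishable can the trajectories actually produced by a cloud-controlled agent be made, and at what cost?*

*Contributions:* For an agent that applies the cloud's inputs unmodified, and with privacy required at every horizon, we establish the following.

1. If the agent reports its full state in white Gaussian noise, every nonzero stabilizing linear time-invariant feedback leaves it strictly less private than its mechanism. (*Sec. IV*)
2. Over all causal mechanisms and controllers, arbitrarily strong privacy is attainable at finite cost exactly when the spectral radius is at most one. (*Sec. V*)
3. For unstable scalar agents, we give upper and lower bounds on the best Gaussian privacy parameter. They agree to within 3% as the pole tends to one, and asymptotically as it tends to infinity. (*Sec. VI*)
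4. An eigenvalue on the unit circle forces cost at least of order $\mu^{-4/3}$, and a scalar integrator attains this order. (*Sec. VII*)

The closest earlier work is by Pedram, Tanaka, and Hale [8]. They measure privacy in a linear Gaussian loop by mutual information. They observe that the downlink also leaks, so more uplink noise need not improve privacy. We study worst-case indistinguishability instead, and our lower bounds cover all nonlinear designs. Directed information is used as a privacy measure in [9]. Priors and dynamical constraints enter the definition of adjacency in [10], [11], and adaptively chosen input streams are treated in [12]. Those three works do not condition on the closed-loop trajectory.

Our criterion is of Pufferfish type [7], and the distinction between conditioning and intervening is taken from [6]. Data-rate theorems [13] show that stabilization needs information, but this alone does not bound a privacy parameter, as [1] illustrates. To our knowledge, the limits below are new.

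*Organization:* Section II gives background and Section III states the problem. Sections IV–VII contain the results. Section VIII gives examples and Section IX concludes. Proofs are collected in the appendix.

## II. Review of Differential Privacy

We write $x^k=(x(0),\dots,x(k))$. The symbol $\|\cdot\|$ denotes the Euclidean or induced norm, $s_{\min}$ the least singular value, $\rho$ the spectral radius, and $\Phi$ the standard normal distribution function.

**Definition 1** (*Adjacency*). Fix $b>0$. Two trajectories $x,x'$ of equal length are adjacent if $\|x-x'\|\le b$.

**Definition 2** (*Privacy*). Let $(P_x)$ be probability measures indexed by trajectories, and let $\epsilon,\mu>0$ and $\delta\in[0,1)$. Each condition below is required for all adjacent $x,x'$ and all events $S$.

- The family is $(\epsilon,\delta)$-differentially private if $P_x(S)\le e^\epsilon P_{x'}(S)+\delta$.
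- It is $\mu$-Gaussian differentially private, or $\mu$-GDP [14], if $P_x(S)\le\Phi(\Phi^{-1}(P_{x'}(S))+\mu)$.
- It has *level* $\mu$ if $\beta(P_x,P_{x'}):=\int\sqrt{dP_x\,dP_{x'}}\ge e^{-\mu^2/8}$.

Two Gaussians with a common covariance satisfy the GDP inequality exactly when their Mahalanobis distance is at most $\mu$. Thus adding white noise of variance $\sigma^2$ to a fixed trajectory is $(b/\sigma)$-GDP. Moreover, $\mu$-GDP implies $(\epsilon,\delta)$-differential privacy with

$$\delta=\Phi(\mu/2-\epsilon/\mu)-e^\epsilon\Phi(-\mu/2-\epsilon/\mu),\tag{1}$$

and this $\delta$ is exact for Gaussians at distance $\mu$ [14].

**Lemma 1.** A $\mu$-GDP family has level $\mu$. An $(\epsilon,\delta)$-differentially private family has level $\mu$ with

$$\mu^2=8\ln\frac{\cosh(\epsilon/2)}{1-\delta}\le\epsilon^2+\frac{8\delta}{1-\delta}.$$

*Proof:* In the appendix. ∎

Our lower bounds for general protocols assume only level $\mu$, while our constructions achieve $\mu$-GDP. Throughout, $\gamma:=\mu/b$.

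## III. Problem Formulation

### A. Agents and Protocols

Privacy in [1] is guaranteed to each agent separately, so we fix one agent and drop its index. Its state $x(k)\in\mathbb R^n$ obeys

$$x(k+1)=Ax(k)+Bu(k)+w(k).$$

We set the reference to zero and use the cost

$$J=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\big[x(k)^\top Qx(k)+u(k)^\top Ru(k)\big].$$

A positive definite network cost dominates a cost of this form, so our lower bounds apply to networks as well.

**Assumption 1.** The pair $(A,B)$ is controllable and $Q,R\succ0$. The noise satisfies $w(k)\sim\mathcal N(0,W)$ with $W\succ0$, and $x(0)$ is a nondegenerate Gaussian.

Let $y(k)$ be everything the cloud learns in round $k$, including other agents' messages and its own random choices. A *protocol* consists of Borel kernels $q_k(dy(k)\mid x^k,y^{k-1})$ on standard Borel spaces and Borel control laws $u(k)=u_k(y^k)$. The noise $w(k)$ is independent of $(x^k,y^k)$. Protocols may be nonlinear, time-varying, and of unbounded memory. We call a protocol *stabilizing* if $J<\infty$.

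### B. Privacy in Closed Loop

After $T$ rounds, the cloud holds $y^{T-1}$ and the agent has produced $x^T$. Running the protocol on a fixed sequence $x\in\mathbb R^{n(T+1)}$ gives the *open-loop law* $M_x=\prod_{k<T}q_k$. This is the law constrained by the usual definition of privacy.

Let $\varphi_W$ be the density of $w(k)$. By Bayes' rule, the conditional law of $y^{T-1}$ given $x^T=x$ is

$$P_x(dy)=\frac1{Z_T(x)}\prod_{k<T}\varphi_W\big(x(k+1)-Ax(k)-Bu_k(y^k)\big)\,M_x(dy).\tag{2}$$

The normalizer $Z_T(x)$ is the density of $(x(1),\dots,x(T))$ given $x(0)$. It lies in $(0,\infty)$, so (2) defines $P_x$ for every $x$.

An observer who knows the protocol multiplies its prior odds between $x$ and $x'$ by $dP_x/dP_{x'}$ upon seeing the messages. If the inputs do not depend on the messages, then $P_x=M_x$.

**Definition 3** (*Closed-Loop Privacy*). A protocol has one of the properties in Definition 2 *in closed loop* if the family (2) has it for every $T\ge1$.

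**Problem 1.** Determine

$$\mu_*:=\inf\{\mu:\text{ some stabilizing protocol is }\mu\text{-GDP in closed loop}\}.$$

When $\mu_*=0$, determine how the optimal cost grows as $\mu\to0$.

## IV. Privacy Lost to Linear Feedback

For $h=(h(0),\dots,h(T))$, set $h_-=(h(k))_{k<T}$ and $Dh=(h(k+1)-Ah(k))_{k<T}$. The matrix $W$ acts blockwise on such sequences.

**Lemma 2.** Let $y(k)=x(k)+v(k)$ with independent $v(k)\sim\mathcal N(0,\sigma^2I)$. Let $(Bu(k))_{k<T}=\mathcal Gy^{T-1}+\text{const}$, with $\mathcal G$ block lower triangular. Then $P_x$ and $P_{x+h}$ are Gaussians with a common covariance, at Mahalanobis distance

$$\big\|(\sigma^{-2}I+\mathcal G^\top W^{-1}\mathcal G)^{-1/2}(\sigma^{-2}h_-+\mathcal G^\top W^{-1}Dh)\big\|.\tag{3}$$

This distance is at most each of

$$\|\sigma^{-1}h_-+\sigma\mathcal G^\top W^{-1}Dh\|\quad\text{and}\quad\big(\sigma^{-2}\|h_-\|^2+\|W^{-1/2}Dh\|^2\big)^{1/2}.\tag{4}$$

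*Proof:* In the appendix. ∎

Next consider the network of [1]. The agents have independent Gaussian initial states and noises, and each sends a linear output plus nondegenerate white Gaussian noise. Let $y(k)$ stack these messages. Suppose all inputs are causal and affine in the messages, and that our agent receives

$$Bu(k)=c(k)+\sum_{j=k_0}^kG_{k-j}\,y(j),$$

where $c(k)$ is deterministic and $k_0\ge0$ is fixed. Algorithm 1 of [1] has this form with $k_0=1$. Define

$$\mathcal U=\prod_{i=1}^n\max\{1,|\lambda_i(A)|\},\qquad s_0=\min_{|z|=1}s_{\min}\big(W^{-1/2}(zI-A)\big).$$

**Theorem 1.** In this network, suppose our agent sends $x(k)$ plus $\mathcal N(0,\sigma^2I)$ noise, some $G_j$ is nonzero, and $\sup_k\mathbb E\|x(k)\|^2<\infty$. If the protocol is $\mu$-GDP in closed loop, then

$$\frac{\mu^2}{b^2}>\frac1{\sigma^2}+s_0^2\big(1-\mathcal U^{-2/n}\big).$$

This holds even if privacy is required only for adjacent trajectories that agree at times $0$ and $T$.

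*Proof:* In the appendix. ∎

The term $1/\sigma^2$ is the open-loop value, and the second term does not depend on $\sigma$. The proof is a determinant version of Bode's waterbed argument: feedback enlarges the volume of the trajectory distribution, so it must flatten that distribution in some direction.

## V. A Limit for All Protocols

We now allow arbitrary protocols. For $x\in\mathbb R^{n(T+1)}$, write $\mathbb E_x$ for expectation under $P_x$, and put

$$\xi=W^{-1}Bu(T-1),\qquad m(x)=\mathbb E_x\xi.$$

The next lemma is the main tool of the paper.

**Lemma 3** (*Privacy Bounds the Feedback Gain*). Suppose a protocol has level $\mu$ in closed loop. For every $T\ge1$ and all $x,x'\in\mathbb R^{n(T+1)}$, with $h=x-x'$,

$$\Big\|m(x)-m(x')-\frac{\gamma^2}2h(T)\Big\|\le\frac{\gamma^2}2\|h\|+4\gamma^2b.\tag{5}$$

In addition,

$$\mathbb E_x\|\xi-m(x)\|^2\le4n\,(e^{\mu^2/4}-1)/b^2.\tag{6}$$

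*Proof:* In the appendix. ∎

Open-loop privacy implies no such bound, because the cloud may amplify a private message as much as it likes. In closed loop, amplified noise shows up in the next state, which then identifies the message. Privacy therefore caps the randomness of the input, and with it the gain that this randomness can hide.

For $r>1$, define

$$\chi(r)=(1-r^{-2})^{-1/2},\qquad s(r)=\min_{|z|=r}s_{\min}\big(W^{-1}(zI-A)\big).$$

**Theorem 2.** Under Assumption 1, $\mu_*=0$ if and only if $\rho(A)\le1$. If $1<r<\rho(A)$, then every stabilizing protocol of closed-loop level $\mu$ satisfies

$$\frac{\mu^2}{b^2}\ge\frac{2s(r)}{r\,(1+\chi(r))}.\tag{7}$$

*Proof:* In the appendix. ∎

The right side of (7) is positive for all but finitely many $r$. By Lemma 1, an agent with $\rho(A)>1$ therefore cannot be stabilized under closed-loop $(\epsilon,\delta)$-differential privacy once $\epsilon^2+\delta$ is small enough.

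Given Lemma 3, the proof uses the familiar principle that small-gain feedback cannot remove instability; see [15] for the linear theory. The proof of Lemma 3 uses only the law of $u(T-1)$. Hence the lower bounds in Theorems 2–4 persist if the cloud is trusted and privacy is required only against an observer of the latest input.

## VI. The Best Privacy Parameter for a Scalar Agent

For scalar agents, a monotone coupling extracts more from (5), and a suitable controller nearly matches the resulting bound. Changing $x(k)$ to $(-1)^kx(k)$ reduces negative poles to positive ones. For $a>1$, let

$$\mathcal L(a)=\sup_{1<r<a}2(a-r)\sqrt{r^2-1}\,\big(1+\sqrt{1-r^{-2}}\big).$$

**Theorem 3.** Let Assumption 1 hold with $n=1$ and $A=a>1$. Every stabilizing protocol of closed-loop level $\mu$ satisfies

$$\frac{W\mu^2}{b^2}\ge\mathcal L(a)\ge\max\Big\{\sqrt{\tfrac{32}{27}}\,(a-1)^{3/2},\ a^2-4\Big\}.\tag{8}$$

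Conversely, white Gaussian noise and finite-impulse-response controllers give

$$\frac{W\mu_*^2}{b^2}\le\min\Big\{\sqrt{\tfrac43}\,(a-1)^{3/2}+6(a-1)^2,\ (a+1)^2\Big\}.\tag{9}$$

*Proof:* In the appendix. ∎

Thus $\mu_*\sim ab/\sqrt W$ as $a\to\infty$. As $a\downarrow1$,

$$\Big(\frac{32}{27}\Big)^{1/4}\le\frac{\sqrt W\,\mu_*}{b\,(a-1)^{3/4}}\le\Big(\frac43\Big)^{1/4}+o(1).$$

These constants are about $1.043$ and $1.075$, and their ratio is $(9/8)^{1/4}<1.03$. Equivalently, for fixed $b$ and $W$, a small privacy parameter $\mu$ tolerates instability $a-1$ of order $\mu^{4/3}$ and no more.

## VII. The Cost of Closed-Loop Privacy

Agents with $\rho(A)=1$ can attain any privacy level, though at a growing cost.

**Theorem 4.** Let Assumption 1 hold, and suppose $A$ has an eigenvalue of modulus one. There are $c,\mu_0>0$ such that every protocol of closed-loop level $\mu\le\mu_0$ has

$$J\ge c\,\mu^{-4/3}.$$

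If $n=1$ and $A=1$, then for all sufficiently small $\mu$ some protocol is $\mu$-GDP in closed loop and has $J\le C\mu^{-4/3}$. The constants depend only on $A,B,Q,R,W,b$.

*Proof:* In the appendix. ∎

For comparison, the cost of the integrator computed in [1] is $KW+Q\overline\Sigma$. Here $K$ solves the control Riccati equation and the filter error is $\overline\Sigma\sim\sigma\sqrt W$. Open-loop calibration sets $\sigma=b/\mu$ and gives order $\mu^{-1}$. Closed-loop privacy therefore changes the exponent of the cost of privacy.

For small $\epsilon$ and $0<\delta\le\epsilon^2$, Lemma 1 and (1) place the integrator's optimal cost under closed-loop $(\epsilon,\delta)$-differential privacy between constant multiples of $\epsilon^{-4/3}$ and $\epsilon^{-4/3}\ln^{2/3}(1/\delta)$.

## VIII. Case Study

We use the parameters $(\epsilon,\delta)=(\ln3,0.001)$ from [1].

First take a single integrator that reports its state, with $A=B=Q=R=W=b=1$. The calibration of [1] gives $\sigma\approx2.966$, so the open-loop parameter is $\mu\approx0.34$. The control gain is $L=-(\sqrt5-1)/2$, and $\overline\Sigma=(\sqrt{1+4\sigma^2}-1)/2$. The input $u(0)$ is deterministic, while $u(1)=G_0y(1)+\text{const}$ with $G_0=L\overline\Sigma/\sigma^2\approx-0.176$.

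Formula (3) with $T=2$ shows that the closed-loop GDP parameter obeys

$$\mu^2\ge\frac{(\sigma^{-2}-G_0)^2+G_0^2}{\sigma^{-2}+G_0^2}\approx0.795.$$

Hence $\mu\ge0.89$. By (1), the closed-loop value of $\delta$ at $\epsilon=\ln3$ exceeds $0.07$.

Unlimited noise does not repair this. As $\sigma\to\infty$ we have $\sigma G_0\to L$, and the bound on $\mu^2$ tends to $2L^2/(1+L^2)\approx0.55$. The low-gain controller in the proof of Theorem 4, by contrast, reaches any privacy level.

Now take a scalar unstable agent with $W=1$. By Lemma 1, the same $(\epsilon,\delta)$ implies a level with $\mu^2<1.16$. For $b=1$, choosing $r=1.3$ gives $\mathcal L(1.75)>1.22$, so no such protocol stabilizes a pole $a\ge1.75$. For $b=10$, (8) rules out every $a\ge1.05$.

## IX. Conclusions

Making closed-loop trajectories indistinguishable limits the feedback gain of every causal protocol. This yields a positive floor on the privacy parameter of exponentially unstable agents, and a cost of order $\mu^{-4/3}$ for integrators.

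These results assume that the agent applies the cloud's input as received. Local linear state feedback changes $A$, and hidden Gaussian input noise, as in [8], changes $W$, so either can lower the floor. We have not closed the 3% gap in Theorem 3 or the logarithmic gap for $(\epsilon,\delta)$-privacy. Sharp rates for general matrices $A$ also remain open.

## References

[1] K. Yazdani, A. Jones, K. Leahy, and M. Hale, "Differentially private LQ control," arXiv:1807.05082.

[2] J. Le Ny and G. J. Pappas, "Differentially private filtering," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[3] Y. Kawano and M. Cao, "Design of privacy-preserving dynamic controllers," arXiv:1901.07384.

[4] Y. Jang, K. Teranishi, and J. Kim, "A distributionally robust optimal control approach for differentially private dynamical systems," arXiv:2603.18364.

[5] C.-Y. Chiu and M. Hale, "The cost of differential privacy in linear-quadratic dynamic games," arXiv:2610.07238.

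[6] M. C. Tschantz, S. Sen, and A. Datta, "Differential privacy as a causal property," arXiv:1710.05899.

[7] D. Kifer and A. Machanavajjhala, "Pufferfish: A framework for mathematical privacy definitions," *ACM Trans. Database Syst.*, vol. 39, 2014.

[8] A. R. Pedram, T. Tanaka, and M. Hale, "Bidirectional information flow and the roles of privacy masks in cloud-based control," arXiv:1905.07459.

[9] T. Tanaka, M. Skoglund, H. Sandberg, and K. H. Johansson, "Directed information as privacy measure in cloud-based control," arXiv:1705.02802.

[10] G. Sugiura, K. Ito, and K. Kashima, "Bayesian differential privacy for linear dynamical systems," arXiv:2106.12749.

[11] Z. Ren, L. Wang, D. Yuan, and G. Shi, "Differential privacy on affine manifolds: Geometrically confined privacy in linear dynamical systems," arXiv:2601.14725.

[12] P. Jain, S. Raskhodnikova, S. Sivakumar, and A. Smith, "The price of differential privacy under continual observation," arXiv:2112.00828.

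[13] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[14] J. Dong, A. Roth, and W. J. Su, "Gaussian differential privacy," *J. R. Stat. Soc. B*, vol. 84, 2022.

[15] C.-Y. Kao, S. Z. Khong, S. Hara, and Y.-J. Lin, "Exact instability radius of discrete-time LTI systems," arXiv:2407.02802.

[16] Z. Lin, *Low Gain Feedback*. Springer, 1999.

[17] D. Aharonov, C. Bénéteau, D. Khavinson, and H. Shapiro, "Extremal problems for nonvanishing functions in Bergman spaces," *Oper. Theory Adv. Appl.*, vol. 158, 2005.

[18] B. Efron, "Tweedie's formula and selection bias," *J. Amer. Statist. Assoc.*, vol. 106, 2011.

## Appendix

Both scalar constructions use the following consequence of Lemma 2.

**Lemma 4.** Let $n=1$ and $A=a$. Let $G(z)=\sum_{j\ge0}G_jz^j$ be nonzero, with real and absolutely summable coefficients. Put

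$$g_2=\Big(\sum_jG_j^2\Big)^{1/2},\qquad g_\infty=\max_{|z|=1}|(1-az)G(z)|,\qquad\sigma^2=\frac W{\sqrt{g_2^2+g_\infty^2}}.$$

Let $y(k)=x(k)+v(k)$ as in Lemma 2, and let $Bu(k)=\sum_{j=0}^kG_{k-j}y(j)$. This protocol is $\mu$-GDP in closed loop with $\gamma^2W=2g_2+4g_\infty$.

*Proof:* With $G_{-1}=0$, summation by parts gives

$$(\mathcal G^\top Dh)(j)=G_{T-1-j}\,h(T)+\sum_{k=j}^{T-1}(G_{k-1-j}-aG_{k-j})\,h(k).$$

The sum applies to $h_-$ the transpose of a finite Toeplitz matrix with symbol $(z-a)G(z)$. Its norm is at most $g_\infty$, since $|z-a|=|1-az|$ on the unit circle. The first bound in (4) is therefore at most

$$(\sigma^{-1}+\sigma g_\infty/W)\|h_-\|+(\sigma g_2/W)|h(T)|.$$

By Cauchy–Schwarz and the choice of $\sigma$, its square is at most

$$\Big(2g_\infty+2\sqrt{g_2^2+g_\infty^2}\Big)\frac{\|h\|^2}W\le(2g_2+4g_\infty)\frac{\|h\|^2}W.\qquad∎$$

We also note that a stabilizing protocol has $\mathbb E\|x(k)\|^2=O(k)$. Hence, for each $r>1$,

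$$\|x\|_r^2:=\sum_kr^{-2k}\|x(k)\|^2<\infty\quad\text{almost surely}.\tag{10}$$

**Proof of Lemma 1:** By Blackwell's theorem, a pair of laws satisfying the GDP inequality is the image of $(\mathcal N(\mu,1),\mathcal N(0,1))$ under a common Markov kernel [14]. This Gaussian pair has $\beta=e^{-\mu^2/8}$, and a common kernel cannot decrease $\beta$.

For the second claim, let $p,p'$ be the densities of an adjacent pair with respect to a common measure. Differential privacy says that $\min\{p,e^\epsilon p'\}$ and $\min\{p',e^\epsilon p\}$ each integrate to at least $1-\delta$. Pointwise,

$$\min\{p,e^\epsilon p'\}+\min\{p',e^\epsilon p\}\le2\cosh(\epsilon/2)\sqrt{pp'},$$

as one checks separately for $|\ln(p/p')|\le\epsilon$ and $|\ln(p/p')|>\epsilon$. Thus $\beta\ge(1-\delta)/\cosh(\epsilon/2)$. The final estimate uses $\ln\cosh t\le t^2/2$ and $-\ln(1-\delta)\le\delta/(1-\delta)$. ∎

**Proof of Lemma 2:** By (2), the density of $P_x$ is proportional to

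$$\exp\Big(-\tfrac1{2\sigma^2}\|y-x_-\|^2-\tfrac12\|W^{-1/2}(Dx-\mathcal Gy-\text{const})\|^2\Big).$$

Its precision matrix is $\Lambda=\sigma^{-2}I+\mathcal G^\top W^{-1}\mathcal G$. Replacing $x$ by $x+h$ shifts its mean by $\Lambda^{-1}(\sigma^{-2}h_-+\mathcal G^\top W^{-1}Dh)$. This gives (3), and $\Lambda\succeq\sigma^{-2}I$ gives the first bound in (4).

For the second bound, let $H$ stack $\sigma^{-1}I$ above $W^{-1/2}\mathcal G$, and let $\omega$ stack $\sigma^{-1}h_-$ above $W^{-1/2}Dh$. Then (3) equals $\|(H^\top H)^{-1/2}H^\top\omega\|\le\|\omega\|$. ∎

**Proof of Theorem 1:** Let $T\ge2$. Let $\Xi$ be the covariance of $(x(1),\dots,x(T))$ given $x(0)$, and let $\Xi_0$ be the same covariance when $u\equiv0$. Let $S$ and $S_0$ be the principal blocks of $\Xi^{-1}$ and $\Xi_0^{-1}$ for the times $1,\dots,T-1$. We consider perturbations $h$ with $h(0)=h(T)=0$ and identify them with their remaining coordinates. By Parseval's identity,

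$$h^\top S_0h=\|W^{-1/2}Dh\|^2\ge s_0^2\|h\|^2.$$

The laws $P_x$ are Gaussian, with a common covariance and a mean affine in $x$. Their squared Mahalanobis distance is thus the quadratic form of the Hessian in $x$ of the negative log-density.

The joint density of all states and messages is a product over agents, with each factor involving only one agent's states. After the other agents' states are integrated out, $x$ enters (2) only through the factors $\varphi_W$, our agent's privacy noise, and $Z_T$. The squared distance between $P_x$ and $P_{x+h}$ is therefore

$$\sigma^{-2}\|h\|^2+h^\top(S_0-S)h.\tag{11}$$

We now compare determinants. The Schur complement formula and successive conditioning give

$$\det S=\frac{\det\operatorname{Cov}(x(T)\mid x(0))}{\det\Xi},\qquad\det\Xi=\prod_{k<T}\det\big(W+\operatorname{Cov}(Bu(k)\mid x^k)\big).$$

The numerator is bounded in $T$ by hypothesis.

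Let $j$ be the least index with $G_j\ne0$, and let $V\succ0$ be the covariance of the stacked privacy noise $v$. For $k\ge j+k_0$, the inputs that affect $x^k$ use only messages sent before time $k-j$. So $v(k-j)$ is independent of the pair $(x^k,\ Bu(k)-G_jv(k-j))$, and $\operatorname{Cov}(Bu(k)\mid x^k)\succeq G_jVG_j^\top\ne0$. Hence there are $C,\eta>0$, independent of $T$, such that

$$\det S\le C(1+\eta)^{-T}(\det W)^{-T}.$$

When $u\equiv0$, we have $\det\Xi_0=(\det W)^T$ and

$$\operatorname{Cov}(x(T)\mid x(0))\succeq\lambda_{\min}(W)\big(I+A^{T-1}(A^{T-1})^\top\big).$$

Weyl's inequality states that the product of the $l$ largest singular values of a matrix is at least the product of its $l$ largest eigenvalue moduli. Applied to $A^{T-1}$, it gives

$$\det S_0\ge\lambda_{\min}(W)^n\,\mathcal U^{2(T-1)}(\det W)^{-T}.$$

The least eigenvalue of $S_0^{-1}S$ is at most $(\det S/\det S_0)^{1/(n(T-1))}$. For large $T$ it is thus strictly less than $\mathcal U^{-2/n}$. A corresponding eigenvector satisfies

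$$h^\top(S_0-S)h>(1-\mathcal U^{-2/n})\,h^\top S_0h\ge(1-\mathcal U^{-2/n})s_0^2\|h\|^2.$$

Scale it so that $\|h\|=b$ and apply (11). ∎

**Proof of Lemma 3:** Fix a unit vector $c\in\mathbb R^n$. Let $\eta=c^\top\xi$, let $\mathbf e=(0,\dots,0,c)\in\mathbb R^{n(T+1)}$, and put $\theta=\mu^2/4$. Define

$$\psi(x)=\ln Z_T(x)+\tfrac12\|W^{-1/2}(x(T)-Ax(T-1))\|^2.$$

In (2), only the normalizer and the last factor $\varphi_W$ involve $x(T)$. Expanding that factor shows that, for every real $t$,

$$\mathbb E_xe^{t\eta}=e^{\psi(x+t\mathbf e)-\psi(x)},\qquad dP_{x+t\mathbf e}=\frac{e^{t\eta}}{\mathbb E_xe^{t\eta}}\,dP_x.\tag{12}$$

In particular, $\eta$ has all moments.

For $\lambda>0$, set $F(p)=(\psi(p+\lambda\mathbf e)-\psi(p))/\lambda$. Suppose $\|p+\lambda\mathbf e-p'\|\le b$. Privacy, Cauchy–Schwarz, and (12) give

$$e^{-\theta}\le\beta(P_{p+\lambda\mathbf e},P_{p'})^2\le\mathbb E_{p+\lambda\mathbf e}\,e^{-\lambda\eta}\cdot\mathbb E_{p'}\,e^{\lambda\eta}=e^{-\lambda F(p)+\lambda F(p')}.$$

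Therefore

$$F(p)-F(p')\le\theta/\lambda\quad\text{whenever }\|p-p'+\lambda\mathbf e\|\le b.\tag{13}$$

Jensen's inequality in (12) gives $c^\top m(x)\le F(x)$ and $c^\top m(x')\ge F(x'-\lambda\mathbf e)$. Choose

$$t=\|h\|+b,\qquad N=\lceil\|h+t\mathbf e\|/b\rceil\ge1,\qquad\lambda=t/(N+1).$$

Divide the segment from $x'-\lambda\mathbf e$ to $x$ into $N$ equal steps. Each step satisfies the condition in (13), because

$$\Big\|\frac{h+\lambda\mathbf e}N+\lambda\mathbf e\Big\|=\frac{\|h+t\mathbf e\|}N\le b.$$

Summing over the steps,

$$c^\top(m(x)-m(x'))\le\frac{N(N+1)\theta}t\le\frac{\gamma^2}4\cdot\frac{(\|h+t\mathbf e\|+2b)^2}t.$$

Now $\|h+t\mathbf e\|^2/t\le2\|h\|+2c^\top h(T)+b$. Also $\|h+t\mathbf e\|\le2t$ and $b\le t$. Hence

$$c^\top(m(x)-m(x'))\le\frac{\gamma^2}4\big(2\|h\|+2c^\top h(T)+13b\big).$$

Moving the term in $h(T)$ to the left and maximizing over $c$ proves (5).

For (6), let $\eta'$ be an independent copy of $\eta$ under $P_x$. By (12),

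$$e^\theta\ge\beta(P_{x+b\mathbf e/2},P_{x-b\mathbf e/2})^{-2}=\mathbb E_xe^{b\eta/2}\,\mathbb E_xe^{-b\eta/2}=\mathbb E\cosh\frac{b(\eta-\eta')}2\ge1+\frac{b^2}4\operatorname{Var}_x\eta.$$

Sum the resulting variance bound over an orthonormal basis of vectors $c$. ∎

**Proof of Theorem 2:** Suppose first that $\rho(A)\le1$. For a controllable pair with this property, there are gains $L$ of arbitrarily small norm with $\rho(A+BL)<1$ [16]. Use $y(k)=x(k)+v(k)$ and $u(k)=Ly(k)$, which is stabilizing for every $\sigma$. By (4), this protocol is $\mu$-GDP in closed loop with

$$\gamma=\sigma^{-1}+\sigma\|BL\|\,\|W^{-1}\|\,(1+\|A\|).$$

Choosing $\sigma$ large and then $L$ small shows that $\mu_*=0$.

Now let $1<r<\rho(A)$, and suppose a stabilizing protocol violates (7). Then

$$\ell:=\tfrac12\gamma^2r(1+\chi(r))<s(r).$$

In particular $s(r)>0$, so $A$ has no eigenvalue of modulus $r$. With $\hat w(k)=\mathbb E[w(k)\mid x^{k+1}]$, the dynamics give

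$$x(k+1)=Ax(k)+Wm(x^{k+1})+\hat w(k),\qquad\mathbb E\big[\|\hat w(k)\|^2\mid x(0)\big]\le\operatorname{tr}W.$$

Take two independent runs $x,x'$. For $k\ge0$, put $d(k)=x(k)-x'(k)$ and $f(k)=W^{-1}(d(k+1)-Ad(k))$. By (5),

$$\|f(k)\|\le\tfrac12\gamma^2\big(\|d(k+1)\|+\|d^{k+1}\|\big)+\zeta(k),$$

where $\zeta(k)=4\gamma^2b+\|W^{-1}(\hat w(k)-\hat w'(k))\|$. Exchanging sums gives $\sum_{k\ge0}r^{-2k}\|d^{k+1}\|^2\le r^2\chi(r)^2\|d\|_r^2$. Thus

$$\|f\|_r\le\ell\|d\|_r+\|\zeta\|_r,$$

and $\|d\|_r<\infty$ almost surely by (10).

Let $\Pi\ne0$ be the spectral projector of $A$ for the eigenvalues of modulus greater than $r$. Extend $d$ to a sequence $\tilde d$ on $\mathbb Z$ by $\tilde d(k)=A^k\Pi d(0)$ for $k<0$, inverting $A$ on the range of $\Pi$. This extension has finite weighted norm. The residual $\tilde d(k+1)-A\tilde d(k)$ vanishes for $k\le-2$ and equals $(I-\Pi)d(0)$ at $k=-1$. Parseval's identity on the circle $|z|=r$ yields

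$$s(r)\|d\|_r\le s(r)\|\tilde d\|_r\le r\|W^{-1}(I-\Pi)d(0)\|+\|f\|_r.$$

Since $\|d(0)\|\le\|d\|_r<\infty$, it follows that

$$(s(r)-\ell)\|d(0)\|\le r\|W^{-1}(I-\Pi)d(0)\|+\|\zeta\|_r.$$

Taking expectations given $(x(0),x'(0))$ replaces $\|\zeta\|_r$ by a finite deterministic upper bound. The resulting inequality fails in a neighborhood of any sufficiently large vector in the range of $\Pi$. This is a contradiction, because $d(0)$ has full support. So (7) holds, and choosing $r$ with $s(r)>0$ gives $\mu_*>0$. ∎

**Proof of Theorem 3:** *Lower bound.* The expression maximized in $\mathcal L(a)$ equals $2(a-r)/(r(\chi(r)-1))$. So if $\gamma^2W<\mathcal L(a)$, there is $r\in(1,a)$ with

$$\omega:=\frac{a-r}W-\frac{\gamma^2}2r(\chi(r)-1)>0.$$

Let $\pi(z\mid x^k)=Z_{k+1}(x^k,z)/Z_k(x^k)$, with $Z_0=1$. This is the density of $x(k+1)$ given $x^k$. Differentiating (12) at $t=0$ gives Tweedie's formula [18]:

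$$\partial_z\ln\pi(z\mid x^k)=m(x^k,z)-(z-ax(k))/W.$$

Put $d_0=4\gamma^2b/\omega$. Consider histories $x^k,x'^k$ whose difference $d$ satisfies $d(0)=d_0$ and $d(j+1)\ge rd(j)$ for $j<k$. Set $\Delta=rd(k)$.

For any $z$, the difference of $(x^k,z+\Delta)$ and $(x'^k,z)$ has last entry $\Delta$ and norm at most $\chi(r)\Delta$. By (5),

$$\partial_z\ln\frac{\pi(z+\Delta\mid x^k)}{\pi(z\mid x'^k)}\ge\frac{ad(k)-\Delta}W-\frac{\gamma^2}2(\chi(r)-1)\Delta-4\gamma^2b=\omega d(k)-4\gamma^2b\ge0.$$

A nondecreasing likelihood ratio implies stochastic dominance. Every quantile of $\pi(\cdot\mid x^k)$ therefore exceeds the same quantile of $\pi(\cdot\mid x'^k)$ by at least $\Delta$.

Draw $x(0)$ from its given law and set $x'(0)=x(0)-d_0$. Generate both processes from the kernels $\pi$, using a common fresh uniform quantile at each step. By induction, $x(k)-x'(k)\ge r^kd_0$ for all $k$.

The process $x$ has the closed-loop law. The law of $x'$ is absolutely continuous with respect to it, since the kernels agree and the initial laws are equivalent. If the protocol were stabilizing, (10) would make both processes $o(r^k)$ almost surely, a contradiction. This proves the first inequality in (8).

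For the second, take $r=1+(a-1)/3$ and use $r^2-1\ge2(r-1)$ to get $\mathcal L(a)\ge\sqrt{32/27}\,(a-1)^{3/2}$. When $a>2$, take $r=a/2$ and use $1+\sqrt{1-r^{-2}}\ge2\sqrt{1-r^{-2}}$ to get $\mathcal L(a)\ge a^2-4$. That bound is trivial when $a\le2$.

*Upper bound.* The controller $Bu(k)=-ay(k)$ is stabilizing for every $\sigma$. By the second bound in (4), it achieves $\gamma^2W=W/\sigma^2+(a+1)^2$. Letting $\sigma\to\infty$ gives the second term in (9).

For the first term, let $p$ be a real polynomial with $p(0)=1$ and no zeros in the closed unit disc. Use Lemma 4 with $G(z)=(1-az-p(z))/z$. The closed-loop characteristic polynomial in the delay variable is $1-az-zG(z)=p(z)$, so the protocol is stabilizing. We let $p$ approximate

$$f(z)=(1-z)\,a^{-z/(1-z)}.$$

Atomic singular factors of this kind are familiar from extremal problems for zero-free functions; see [17].

The function $f$ is zero-free in the open disc. It extends continuously to the closed disc, since $\operatorname{Re}\frac z{1-z}\ge-\frac12$ there for $z\ne1$. For $\tau<1$, all sufficiently long Taylor polynomials of $f(\tau z)$ are admissible choices of $p$, and these approximate $f$ uniformly as $\tau\uparrow1$. Both $g_2$ and $g_\infty$ are continuous under uniform convergence. It thus suffices to evaluate them for $G=(1-az-f)/z$.

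On the unit circle $|f|=\sqrt a\,|1-z|$, so $|f|^2$ has mean $2a$. Also $f(z)=1-(1+\ln a)z+\cdots$. Hence

$$g_2^2=2a+1+a^2-2\big(1+a(1+\ln a)\big)=a^2-1-2a\ln a\le\frac{(a-1)^3}3.$$

The last step holds because $a^2-1-2a\ln a$ and its first two derivatives vanish at $a=1$, while its third derivative is $2/a^2\le2$.

To bound $g_\infty$, write $a=e^{2t}$. For $z\ne1$ on the unit circle, write $(1+z)/(1-z)=i\nu$ with $\nu$ real. Then $|1-z|^2=4/(1+\nu^2)$, and

$$1-az=e^t(1-z)(\cosh t-i\nu\sinh t),\qquad f=e^t(1-z)e^{-it\nu}.$$

Let $X=(1+\nu^2)\sinh^2t$ and $E(t)=\cosh t-i\nu\sinh t-e^{-it\nu}$. Since $(a-1)^2=4a\sinh^2t$,

$$|(1-az)G(z)|=(a-1)^2\,\frac{\sqrt{1+X}\;|E(t)|}X.\tag{14}$$

We have $E(0)=E'(0)=0$ and $E''-E=(1+\nu^2)e^{-it\nu}$. Variation of constants gives $|E(t)|\le(1+\nu^2)(\cosh t-1)\le X/2$. The triangle inequality gives $|E(t)|\le1+\sqrt{1+X}$.

Using the first bound for $X\le8$ and the second for $X\ge8$ shows that the fraction in (14) is at most $3/2$. So $g_\infty\le\frac32(a-1)^2$, and Lemma 4 gives the first term in (9). ∎

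**Proof of Theorem 4:** *Lower bound.* Assume $J<\infty$ and $\mu\le1$. Put $N=\lceil\mu^{-4/3}\rceil$ and $\Theta=1+2J/\lambda_{\min}(Q)$. Averaging over starting times shows that some $t$ satisfies

$$\mathbb E\|x(t+N)\|^2+\frac1N\sum_{j=1}^N\mathbb E\|x(t+j)\|^2\le\Theta.$$

Take two runs that share $(x^t,y^{t-1})$ and are conditionally independent afterwards. Each has the closed-loop law, and their process noises from time $t$ onward are mutually independent. Their difference $d$ vanishes through time $t$, so

$$\|d(t+N)\|_{L^2}\le2\sqrt\Theta,\qquad\|d^{t+N}\|_{L^2}\le2\sqrt{N\Theta}.$$

Below, the constants $C_i$ depend only on the data listed in the theorem. Decompose $\xi-\xi'=(\xi-m)-(\xi'-m')+(m-m')$. By (5) and (6), for $t\le k<t+N$,

$$\|B(u(k)-u'(k))\|_{L^2}\le C_1\big(\mu+\mu^2\sqrt{N\Theta}\big).$$

Choose a complex unit vector $\upsilon$ with $\upsilon^*A=\lambda\upsilon^*$ and $|\lambda|=1$. Then

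$$\upsilon^*d(t+N)=\sum_{k=t}^{t+N-1}\lambda^{t+N-1-k}\,\upsilon^*\big[B(u(k)-u'(k))+w(k)-w'(k)\big].$$

The sum of the noise terms has $L^2$ norm $\sqrt{2N\upsilon^*W\upsilon}$. The triangle inequality and $N\le2\mu^{-4/3}$ give

$$\mu^{-2/3}\le\sqrt N\le C_2\big(\sqrt\Theta+N\mu+\mu^2N^{3/2}\sqrt\Theta\big)\le C_3\big(\sqrt\Theta+\mu^{-1/3}\big).$$

For small $\mu$ this forces $\Theta\ge\mu^{-4/3}/(4C_3^2)$, and hence $J\ge c\mu^{-4/3}$.

*Upper bound.* Let $n=1$ and $A=1$. For $\alpha\in(0,1)$, put $\tau=1-\alpha$ and apply Lemma 4 with

$$G(z)=-\frac{\alpha^2}{1-\tau^2z},\qquad\text{so that}\qquad1-z-zG(z)=\frac{(1-\tau z)^2}{1-\tau^2z}.$$

Both closed-loop poles equal $\tau$, so the loop is stable.

Since $g_2^2=\alpha^4/(1-\tau^4)$, we have $\frac12\alpha^{3/2}\le g_2\le\alpha^{3/2}$. Since $|1-z|\le2|1-\tau^2z|$ on the unit circle, $g_\infty\le2\alpha^2$. Lemma 4 thus gives closed-loop $\mu$-GDP with $\gamma^2W=10\alpha^{3/2}$, using $\sigma^2\le2W\alpha^{-3/2}$.

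The transfer functions from $w$ and $v$ to $x$ are $z(1-\tau^2z)/(1-\tau z)^2$ and $-\alpha^2z/(1-\tau z)^2$. On the unit circle their moduli are at most $2/|1-\tau z|$ and $\alpha/|1-\tau z|$. The mean of $|1-\tau z|^{-2}$ is $1/(1-\tau^2)\le1/\alpha$. Therefore

$$\lim_{k\to\infty}\mathbb E\,x(k)^2\le\frac{4W+\sigma^2\alpha^2}\alpha\le\frac{6W}\alpha.$$

Because $Bu(k)=x(k+1)-x(k)-w(k)$, the input cost is also $O(1/\alpha)$ when $u(k)$ is taken of least norm. Choosing $\alpha=(\gamma^2W/10)^{2/3}$ gives $J\le C\mu^{-4/3}$. ∎
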